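# A Short Proof That Covariance Selection over Decomposable Models Converges to Minimal Triangulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Fitch, Jones and Massam on Bayesian selection among decomposable Gaussian graphical models. The theorem says that the posterior concentrates on the minimal triangulations of the true graph, and that the log marginal likelihood ratio between two such triangulations is stochastically bounded. The posterior normalizing constants of all graphs are integrals of one function over different linear spaces. We bound this function once, using only the inequalities $t-t^2\le\log(1+t)\le t$, and integrate the bound. The argument needs no closed form for the normalizing constants, no paths between graphs, no maximum likelihood estimates and no central limit theorem. It covers both the fixed hyper-inverse Wishart prior and the fractional G-prior.

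**Keywords:** Gaussian graphical models, covariance selection, decomposable, minimal triangulation, marginal likelihood, asymptotic behavior

## 1 Introduction

A Gaussian graphical model (Dempster 1972; Lauritzen 1996) records the zeros of an inverse covariance matrix as the missing edges of a graph. Bayesian searches for this graph are often confined to decomposable graphs, whose marginal likelihoods are easy to evaluate. Fitch et al. (2014) described what the resulting posterior does when the true graph is not decomposable, the dimension is fixed and the sample size grows. Omitting a true edge is penalized exponentially, and keeping a superfluous edge is penalized by a factor of order $\sqrt n$. The posterior therefore settles on the minimal triangulations of the true graph, and the log odds between any two of these remain bounded in probability.

Two routes to results of this kind are known. The first goes through graphs differing by one edge. Fitch et al. (2014) start from a formula of Armstrong et al. (2009) for this case. They analyze it with gamma function asymptotics, a Cholesky factorization and the delta method, and then multiply the ratios along a path of decomposable graphs. Niu et al. (2021) give a detailed proof along these lines for a G-prior, using paths through the complete graph and tail bounds for sample partial correlations. They also allow the dimension to grow, which we do not.

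The second route is the expansion of Schwarz (1978) and Haughton (1988); see Chib and Kuffner (2016) for a review and Li et al. (2020) for an application to colored graphical models. One makes a Laplace approximation at the maximum likelihood estimate in each model. The maximized likelihoods are then compared, by likelihood ratio asymptotics for correct models and by Kullback-Leibler projection for incorrect ones.

Our proof replaces these steps by one explicit inequality, which holds for every positive definite matrix and does not mention a graph. It has a free parameter $s$. Keeping $s$ fixed disposes of the graphs that omit a true edge, and taking $s$ of order $n^{-1/2}$ compares all the others. The strategy has classical antecedents. Centering a likelihood ratio at the true parameter and bounding its tails exponentially is the approach of Ibragimov and Has'minskii (1981). Bounding a marginal likelihood below by the contribution of a small ball is also standard (Ghosal et al. 2000). Concavity is used to simplify Bayesian asymptotics by Hjort and Pollard (1993), Rossell and Rubio (2019) and Brunel (2026). What we add is the observation that, for this problem, a tangent line to the logarithm gives a global bound strong enough to make any local approximation unnecessary.

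Section 2 fixes the notation, proves the inequality and deduces the theorem. Section 3 states two complements, one of which is a chi-squared limit conjectured by Fitch et al. (2014). Their proofs, on which Section 2 does not depend, are in the appendix. Section 4 is a brief discussion.

## 2 Large sample behavior of marginal likelihood ratios

### 2.1 Preliminaries

The rows of the $n\times v$ data matrix $X$ are independent $N_v(0,\Sigma)$ vectors, where $v$ and the positive definite matrix $\Sigma$ are fixed. Put $\Omega_0=\Sigma^{-1}$. The *true graph* $\mathcal G_0$ joins $i\ne j$ when $(\Omega_0)_{ij}\neq0$. As in Fitch et al. (2014), a *minimal triangulation* is a decomposable graph that contains $\mathcal G_0$ and has as few edges as possible. Such a graph is in particular minimal under inclusion.

For symmetric matrices write $\langle A,A'\rangle=\operatorname{tr}(AA')$ and $\|A\|^2=\langle A,A\rangle$. Given a graph $\mathcal G=(V,E)$ on $V=\{1,\dots,v\}$, let $L_{\mathcal G}$ be the linear space of symmetric matrices whose off-diagonal entries vanish outside $E$. Let $P_{\mathcal G}$ be the set of its positive definite elements. Note that

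$$\dim L_{\mathcal G}=v+|E|,\qquad\qquad \Omega_0\in L_{\mathcal G}\iff\mathcal G\supseteq\mathcal G_0 .$$

The hyper-inverse Wishart prior is normalized by the integral

$$h(\mathcal G,\delta,\Phi)=\int_{P_{\mathcal G}}|\Omega|^{(\delta-2)/2}e^{-\langle\Omega,\Phi\rangle/2}\,d\Omega ,$$

taken with respect to Lebesgue measure on the free entries. For decomposable $\mathcal G$, $\delta>0$ and positive definite $\Phi$, the prior is proper, that is, $h$ is finite (Dawid and Lauritzen 1993; Roverato 2002). All graphs compared below are decomposable. The marginal likelihood ratio of $\mathcal G'=(V,E')$ to $\mathcal G$ is

$$B(\mathcal G',\mathcal G)=c_n\,\frac{h(\mathcal G',\delta^*,\Phi^*)}{h(\mathcal G,\delta^*,\Phi^*)},\qquad c_n=\frac{h(\mathcal G,\delta,\Phi)}{h(\mathcal G',\delta,\Phi)} .$$

We treat both specifications considered by Fitch et al. (2014).

* For the fixed prior (Jones et al. 2005), $\delta$ and $\Phi$ are constants, $\delta^*=\delta+n$ and $\Phi^*=\Phi+X^TX$.
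* For the G-prior (Carvalho and Scott 2009), $\delta=1$, $\Phi=X^TX/n$, $\delta^*=n$ and $\Phi^*=X^TX$.

In either case $c_n$ converges almost surely to a constant in $(0,\infty)$. For the G-prior this is dominated convergence: $X^TX/n\to\Sigma$, so the integrand of $h(\mathcal G,1,X^TX/n)$ is eventually at most that of $h(\mathcal G,1,\Sigma/2)$.

Take $n\ge\max(v,4)$ and set

$$m=\frac{\delta^*-2}{2},\qquad \Psi=\frac{\Phi^*}{2m},\qquad R=\Sigma^{-1/2}\Psi\Sigma^{-1/2}-I .$$

Both $2m-n$ and $\Phi^*-X^TX$ are constant. The strong law of large numbers and Chebyshev's inequality, applied to the entries of $X^TX/n$, therefore give

$$\|R\|\to0\ \text{ almost surely},\qquad \sqrt m\,\|R\|=O_P(1), \tag{1}$$

where $O_P(1)$ denotes a stochastically bounded sequence.

### 2.2 One bound for all graphs

Divide the integrand of $h(\mathcal G,\delta^*,\Phi^*)$ by its value at $\Omega_0$, which does not depend on the graph. This gives

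$$B(\mathcal G',\mathcal G)=c_n\frac{J(\mathcal G')}{J(\mathcal G)},\qquad J(\mathcal G)=\int_{P_{\mathcal G}}e^{mf(\Omega)}\,d\Omega, \tag{2}$$

where $f(\Omega)=\log|\Omega|-\log|\Omega_0|-\langle\Omega-\Omega_0,\Psi\rangle$.

Let $T=\Sigma^{1/2}(\Omega-\Omega_0)\Sigma^{1/2}$ have eigenvalues $t_1,\dots,t_v$, and put $r=r(\Omega)=\|T\|$. Thus $r$ is the distance from $\Omega$ to $\Omega_0$ in a fixed norm. Since $\Sigma^{1/2}\Omega\Sigma^{1/2}=I+T$, the matrix $\Omega$ is positive definite exactly when every $t_i>-1$, and then

$$f(\Omega)=\sum_{i=1}^v\{\log(1+t_i)-t_i\}-\langle T,R\rangle . \tag{3}$$

**Lemma 1:** Suppose $0<s\le1/4$ and $\|R\|\le s$. Then

(a) $f(\Omega)\le4vs^2-sr$ for every positive definite $\Omega$;

(b) if $r\le s$, then $\Omega$ is positive definite and $f(\Omega)\ge-2s^2$.

**Proof:** We use $\log x\le x-1$ for $x>0$, and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. By the Cauchy-Schwarz inequality, $|\langle T,R\rangle|\le sr$.

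For $t>-1$ and $|\lambda|\le1/2$, taking $x=(1+t)(1-\lambda)$ gives

$$\log(1+t)-t\ \le\ -\lambda t-\lambda-\log(1-\lambda)\ \le\ \lambda^2-\lambda t .$$

Apply this to $t_i$ with $\lambda=2s\operatorname{sign}(t_i)$. The sum in (3) is then at most $4vs^2-2s\sum|t_i|\le4vs^2-2sr$, which proves (a). If $r\le s$, then every $|t_i|\le1/4$ and (3) is at least $-r^2-sr\ge-2s^2$, which proves (b). □

Now let $\mathcal G\supseteq\mathcal G_0$ and $d=v+|E|$. Since $\Omega_0\in L_{\mathcal G}$, translating by $\Omega_0$ and rescaling show that

$$\int_{L_{\mathcal G}}1_{\{r\le s\}}\,d\Omega=\alpha s^d,\qquad \int_{L_{\mathcal G}}e^{-msr}\,d\Omega=\beta(ms)^{-d},$$

where $\alpha,\beta\in(0,\infty)$ depend only on $\mathcal G$ and $\Sigma$. Hence, under the hypotheses of Lemma 1,

$$\alpha s^d e^{-2ms^2}\ \le\ J(\mathcal G)\ \le\ \beta(ms)^{-d}e^{4vms^2}. \tag{4}$$

### 2.3 Missing edges, superfluous edges and minimal triangulations

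**Theorem 1:** When $\mathcal G$ contains the true graph and $\mathcal G'$ does not, $B(\mathcal G',\mathcal G)\to0$ almost surely, at an exponential rate.

**Proof:** The closed set $L_{\mathcal G'}$ does not contain $\Omega_0$, so $r\ge\Delta$ on $L_{\mathcal G'}$ for some $\Delta>0$. Fix $s=\min\{1/4,\Delta/(8v)\}$. By (1), almost surely $\|R\|\le s$ for all large $n$. Lemma 1(a) then gives $f\le-sr/2$ on $P_{\mathcal G'}$, so

$$J(\mathcal G')\le e^{-(m-1)s\Delta/2}\int_{L_{\mathcal G'}}e^{-sr/2}\,d\Omega .$$

The last integral is a finite constant. On the other hand, (4) gives $J(\mathcal G)\ge\alpha s^de^{-ms\Delta/4}$. By (2), $B(\mathcal G',\mathcal G)=O(e^{-ms\Delta/4})$. □

**Theorem 2:** When $\mathcal G$ and $\mathcal G'$ both contain the true graph,

$$\log B(\mathcal G',\mathcal G)=\tfrac12\,(|E|-|E'|)\log n+O_P(1).$$

In particular, if $\mathcal G'$ has fewer edges than $\mathcal G$, then $B(\mathcal G',\mathcal G)\to\infty$ in probability.

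**Proof:** Given $\epsilon>0$, use (1) to choose $K>0$ such that $P(\|R\|\le K/\sqrt m)>1-\epsilon$ for all large $n$. On this event, once $\sqrt m\ge4K$, we may take $s=K/\sqrt m$ in (4):

$$\alpha K^de^{-2K^2}\ \le\ m^{d/2}J(\mathcal G)\ \le\ \beta K^{-d}e^{4vK^2}.$$

Neither bound depends on $n$, and $m/n\to1/2$. Thus $\log J(\mathcal G)=-\frac12(v+|E|)\log n+O_P(1)$. The same argument applies to $\mathcal G'$, and (2) gives the result. □

**Theorem 3:** The log marginal likelihood ratio between two triangulations of the true graph with equally many edges is stochastically bounded. Under any fixed prior giving positive mass to every decomposable graph, the posterior probability of the set of minimal triangulations converges to one in probability.

**Proof:** The first claim is Theorem 2 with $|E|=|E'|$. For the second, fix a minimal triangulation $\mathcal G$. A decomposable graph $\mathcal G'$ that is not a minimal triangulation either omits a true edge, or contains $\mathcal G_0$ and has more edges than $\mathcal G$. By Theorem 1 or 2, $B(\mathcal G',\mathcal G)\to0$ in probability. The posterior probability of $\mathcal G'$ is at most a constant multiple of this ratio, and there are finitely many graphs. □

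This completes the proof. Theorems 1 and 2 of Fitch et al. (2014) are the cases of Theorems 1 and 2 above in which $\mathcal G'$ is $\mathcal G$ with one edge removed. Their Theorem 3, and their conclusion about the posterior, are contained in Theorem 3.

## 3 Two complements

### 3.1 Removing an edge from a misspecified graph

Suppose the decomposable graph $\mathcal G'$ is obtained from the decomposable graph $\mathcal G$ by removing the edge $(a,b)$. Let $S$ be the set of common neighbors of $a$ and $b$. Fitch et al. (2014) state their one-edge results in terms of $(\Omega_0)_{ab}$, but argue with the conditional covariance $\Sigma_{ab|S}$. In the latter form the results hold even when $\mathcal G$ omits true edges, and they too follow from Section 2.

**Theorem 4:** If $\Sigma_{ab|S}\ne0$, then $B(\mathcal G',\mathcal G)\to0$ almost surely, at an exponential rate. If $\Sigma_{ab|S}=0$, then $\log B(\mathcal G',\mathcal G)=\frac12\log n+O_P(1)$.

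The proof is in the appendix. When $\mathcal G$ omits true edges, $\Sigma_{ab|S}$ cannot be replaced by $(\Omega_0)_{ab}$. To see this, let $v=3$ and let $(1,2)$ be the only edge of $\mathcal G$, so that $S=\emptyset$. If the true graph is the path $1-3-2$, then $(\Omega_0)_{12}=0$ but $\Sigma_{12}\ne0$. If variables 1 and 2 are independent and variable 3 is their sum plus independent noise, the reverse holds.

### 3.2 The limiting distribution

On the basis of simulations, Fitch et al. (2014) suggested that the ratio between two minimal triangulations stays random in the limit. They also conjectured that a single superfluous edge contributes a scaled $\chi^2_1$ variable, with a fitted scale of $0.5023$. This is what classical likelihood theory predicts, and Lemma 1 reduces it to dominated convergence.

Let $Z$ be a standard Gaussian vector in the Euclidean space of symmetric matrices. Let $\Pi_{\mathcal G}$ be the orthogonal projection onto $\Sigma^{1/2}L_{\mathcal G}\Sigma^{1/2}$.

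**Theorem 5:** The $O_P(1)$ term in Theorem 2 converges in distribution to a constant plus

$$\tfrac12\left(\|\Pi_{\mathcal G'}Z\|^2-\|\Pi_{\mathcal G}Z\|^2\right).$$

This variable has positive variance whenever $\mathcal G'\ne\mathcal G$. It is distributed as $-\frac12\chi^2_1$ when $\mathcal G'$ is $\mathcal G$ with one edge removed.

The proof is again in the appendix.

## 4 Discussion

The proof in Section 2 uses two features of a graph: whether $L_{\mathcal G}$ passes through $\Omega_0$, and the dimension of $L_{\mathcal G}$. Decomposability serves only to make the priors proper and to specify the list of candidates. The same proof therefore applies to any finite list of linear spaces of precision matrices with proper conjugate priors, provided one of the spaces contains $\Omega_0$. The posterior concentrates on the spaces of least dimension among those containing $\Omega_0$. Minimal triangulations appear because they are these spaces when the list consists of the decomposable graphs.

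Normality of the data plays a similarly small part. Apart from Theorem 5, the sampling distribution enters only through (1). Theorems 1 to 4 therefore hold for independent, identically distributed, centered observations with covariance $\Sigma$ and finite fourth moments.

## Appendix

**Proof of Theorem 4:** We use the standard completion formula (Lauritzen 1996, Section 5.3). Let $C_1,\dots,C_k$ be a perfect sequence of the cliques of $\mathcal G$, with separators $S_2,\dots,S_k$. Let $[\,\cdot\,]^0$ denote padding with zeros to size $v\times v$. Then

$$\tilde\Omega=\sum_{j=1}^k[(\Sigma_{C_j})^{-1}]^0-\sum_{j=2}^k[(\Sigma_{S_j})^{-1}]^0$$

belongs to $P_{\mathcal G}$, and $\tilde\Sigma=\tilde\Omega^{-1}$ agrees with $\Sigma$ on the diagonal and on $E$.

Two non-adjacent vertices of $S$ would form a chordless four-cycle with $a$ and $b$ in $\mathcal G'$. Hence $C=S\cup\{a,b\}$ is complete in $\mathcal G$, and is the only clique containing both $a$ and $b$. Each separator lies in two distinct cliques, so no separator contains both. It follows that $\tilde\Omega_{ab}=((\Sigma_C)^{-1})_{ab}$. The $\{a,b\}$ block of $(\Sigma_C)^{-1}$ is the inverse of the $2\times2$ conditional covariance matrix given $S$. Therefore $\tilde\Omega\in L_{\mathcal G'}$ if and only if $\Sigma_{ab|S}=0$.

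Put $\tilde\Psi=\Psi+\tilde\Sigma-\Sigma$. For $\Omega\in L_{\mathcal G}$ we have $\langle\Omega,\tilde\Psi\rangle=\langle\Omega,\Psi\rangle$, and $L_{\mathcal G'}\subset L_{\mathcal G}$. Replacing $(\Sigma,\Omega_0,\Psi)$ by $(\tilde\Sigma,\tilde\Omega,\tilde\Psi)$ thus leaves $J(\mathcal G')/J(\mathcal G)$ unchanged. It also preserves (1), because $\tilde\Psi-\tilde\Sigma=\Psi-\Sigma$. Lemma 1 holds for any symmetric $R$, so the proofs of Theorems 1 and 2 apply with the graph of $\tilde\Omega$ as the true graph. They give the two claims. □

**Proof of Theorem 5:** If $Y\sim N_v(0,I)$ and $A$ is symmetric, then $\operatorname{Var}(Y^TAY)=2\|A\|^2$. Since $m/n\to1/2$, the central limit theorem gives $\sqrt mR\to Z$ in distribution.

Substitute $U=\sqrt m\,T$ in (2), and let $u_1,\dots,u_v$ be the eigenvalues of $U$. By (3), $m^{d/2}J(\mathcal G)$ is a fixed positive multiple of $F_m(\sqrt mR)$, where

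$$F_m(z)=\int_{\Sigma^{1/2}L_{\mathcal G}\Sigma^{1/2}}\exp\Big[\sum_{i=1}^v\big\{m\log(1+u_i/\sqrt m)-\sqrt m\,u_i\big\}-\langle U,z\rangle\Big]\,dU .$$

Here $dU$ is Euclidean volume, and the integrand is zero unless every $u_i>-\sqrt m$.

Suppose $z_m\to z$, and choose $K>0$ with $\|z_m\|\le K$ for all $m$. The integrand of $F_m(z_m)$ converges pointwise to $\exp(-\|U\|^2/2-\langle U,z\rangle)$. For large $m$, Lemma 1(a) with $R=z_m/\sqrt m$ and $s=K/\sqrt m$ bounds it by the integrable function $\exp(4vK^2-K\|U\|)$. Hence

$$F_m(z_m)\to(2\pi)^{d/2}\exp\big(\|\Pi_{\mathcal G}z\|^2/2\big),$$

and likewise for $\mathcal G'$.

The extended continuous mapping theorem (van der Vaart 1998, Theorem 18.11) states that if $g_m(z_m)\to g(z)$ whenever $z_m\to z$, then $Z_m\to Z$ in distribution implies $g_m(Z_m)\to g(Z)$ in distribution. Apply it to the difference of the functions $\log F_m$ for $\mathcal G'$ and $\mathcal G$. Together with (2) and the convergence of $c_n$ and $m/n$, this gives the stated limit.

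The variance of the limit is $\frac12\operatorname{tr}\{(\Pi_{\mathcal G'}-\Pi_{\mathcal G})^2\}$, which is positive for distinct graphs. When $\mathcal G'$ is $\mathcal G$ with one edge removed, $\Pi_{\mathcal G}-\Pi_{\mathcal G'}$ is an orthogonal projection of rank one, which gives $-\frac12\chi_1^2$. □
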